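# The double projection algorithm for variational inequalities with singular mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlinear problems on which He tested his double projection algorithm have mappings that become infinite on part of the feasible set, so his convergence theorem does not cover them. We let the algorithm backtrack from points where the mapping is undefined. It still makes two Euclidean projections per iteration and needs only a membership test for the domain. For a continuous mapping on a convex, relatively open domain that blows up at the missing boundary, we prove global convergence under He's Minty-type assumption and a one-sided growth condition. Both hold for every solvable monotone problem.

We then determine how small the distance $d$ from the iterates to the singular boundary can become. Suppose that the domain is bounded, the feasible set is compact or is $\mathbb R^n$, and the mapping is semibounded and grows at least like $d^{-1/q}$. Then the under-relaxed algorithm satisfies $d(x_i)\ge c\,d(x_0)^{q^{n-1}}$. This exponent is attained, and for $q=1$ the constant does not depend on $n$.

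*MSC:* 90C33; 47H05; 65K15

*Keywords:* Variational inequalities; Double projection algorithm; Singular mapping; Fejér monotonicity

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, let $D$ be a nonempty convex subset that is open relative to $C$, and let $F:D\to\mathbb R^n$ be continuous. We seek $x^*\in D$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C. \tag{1}$$

The problem and the algorithm below involve only the component of $F$ parallel to the affine hull of $C$. We therefore work in that hull and take $\operatorname{int}C\neq\emptyset$. As in He [9], the solution set $S$ is assumed nonempty, with

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in D,\ x^*\in S. \tag{2}$$

The singular behaviour of $F$ is described by two conditions.

**(B1)** $\|F(x)\|\to\infty$ whenever $x\in D$ tends to a point outside $D$.

**(B2)** For each $y\in\operatorname{int}D$ there is $K_y\ge0$ such that $\langle F(x),y-x\rangle\le K_y(1+\|x\|)$ for all $x\in D$.

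A monotone $F$ satisfies (2), and it satisfies (B2) with $K_y=\|F(y)\|(1+\|y\|)$.

The double projection algorithms of Solodov and Svaiter [16] and He [9] were analysed for $D=C$. Yet all the nonlinear test problems in [9], namely Mathiesen's model [12] and the Nash–Cournot models [8], have $D\ne C$ and satisfy (B1). The proof in [9] bounds the step length from below by means of a bound $M$ on the normals of the separating hyperplanes, and it obtains $M$ from the continuity of $F$ on $C$. This suggests two questions. Can the iterates jam against the singular boundary? If not, how close to it can they come, and how large can $M$ be?

Methods that require only local Lipschitz continuity [10,11] still assume it on the closed feasible set. Bruck [6] treated monotone operators with open domain, but his result is local. Salzo [15] backtracks into the domain in convex minimization, assuming that sublevel sets stay away from its boundary; a variational inequality has no objective to play this role. Cutting-plane methods handle semibounded fields when a separation oracle for the domain is available [13].

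The closest results we know are those of Antonakopoulos, Belmega and Mertikopoulos [1,2]. They obtain ergodic rates for singular monotone mappings, and in [2] convergence of the iterates under a strict form of (2). They require a Bregman function adapted to the domain, and boundedness or smoothness of $F$ in an associated geometry. For Walrasian problems, Goktas et al. [7] assume either Bregman continuity along the generated path, or bounded demand and elasticity.

Theorem 3.1 shows that convergence needs no adapted geometry, no description of $D$ and no regularity beyond continuity: (2), (B1) and (B2) suffice. In particular, it covers every single-valued maximal monotone mapping for which (1) is solvable. Theorem 3.2 concerns the under-relaxed algorithm and semibounded mappings on bounded domains, with $C$ compact or $C=\mathbb R^n$. It bounds the distance to the singular boundary in advance by iterating a modulus of blow-up, and the number of compositions is governed by the dimension. Theorem 3.3 shows that the resulting exponent is exact for power-type blow-up.

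Section 2 states the algorithm and the lemmas, and Section 3 proves the theorems. Section 4 treats the test problems and shows that neither (B1) nor (B2) can be omitted.

## 2. Algorithm and preliminary results

Write $\Pi_C$ for the projection onto $C$. The set $S$ consists of the zeros in $D$ of the residual $r_\mu(x):=x-\Pi_C(x-\mu F(x))$.

**Algorithm 2.1.** Take $x_0\in D$, $\gamma\in(0,1)$, $\beta,\mu\in(0,1]$ and $\sigma\in(0,1/\mu)$. For $i=0,1,\dots$ perform the following steps.

*Step 1.* Put $r_i=r_\mu(x_i)$, and stop if $r_i=0$.

*Step 2.* Let $\eta_i$ be the largest of $1,\gamma,\gamma^2,\dots$ such that $z_i:=x_i-\eta_ir_i$ lies in $D$ and

$$\langle F(x_i)-F(z_i),r_i\rangle\le\sigma\|r_i\|^2. \tag{3}$$

*Step 3.* Put $g_i=\eta_ir_i+F(z_i)$ and

$$h_i(v):=\langle g_i,v-z_i\rangle+\eta_i(1-\eta_i)\|r_i\|^2-\eta_i\mu\langle F(x_i),r_i\rangle. \tag{4}$$

Let $w_i$ be the projection of $x_i$ onto $C_i:=\{v\in C:h_i(v)\le0\}$.

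*Step 4.* Let $\tau_i$ be the largest of $1,\gamma,\gamma^2,\dots$ with $x_i+\tau_i(w_i-x_i)\in D$. Put $x_{i+1}=x_i+\beta\tau_i(w_i-x_i)$.

All trial points lie in $C$. Both searches are finite, because $D$ is open in $C$ and $F$ is continuous. Lemma 2.1 below gives $z_i\in C_i$, so $w_i$ exists, and convexity gives $x_{i+1}\in D$.

For $D=C$ and $\beta=1$ this is the algorithm of [9]. The restriction $\mu\le1$ is not stated there, but it is used in the proof of [9, Lemma 2.2] and cannot be dropped. Indeed, for $C=[0,\infty)$, $F\equiv1$ and $0<x_0\le\mu-1$, one finds $h_0(x_0)=x_0(1+x_0-\mu)\le0$, so the iterate never moves.

Throughout, $\kappa:=1-\mu\sigma\in(0,1)$ and $s_i:=\|x_{i+1}-x_i\|$. The first lemma is He's computation [9, Lemmas 2.1 and 2.2], carried out for an arbitrary point of $C$ in place of a solution.

**Lemma 2.1.** *If $r_i\ne0$, then*

$$\langle F(z_i),r_i\rangle\ge\kappa\langle F(x_i),r_i\rangle\ge\kappa\mu^{-1}\|r_i\|^2, \tag{5}$$

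$$h_i(x_i)\ge\kappa\eta_i\|r_i\|^2>0>h_i(z_i), \tag{6}$$

*and, for every $y\in C$,*

$$-h_i(y)\ge\langle F(z_i),z_i-y\rangle+\eta_i\mu\langle F(x_i),x_i-y\rangle. \tag{7}$$

**Proof.** Omit the index. Since $x-r=\Pi_C(x-\mu F(x))$,

$$\langle r-\mu F(x),y-x+r\rangle\le0\quad\text{for all }y\in C.$$

The choice $y=x$ gives $\mu\langle F(x),r\rangle\ge\|r\|^2$. With (3) this yields (5). It also yields $h(z)\le-\eta^2\|r\|^2$ and, since $\mu\le1$,

$$h(x)\ge\eta\big[(1-\mu)\langle F(x),r\rangle+(1-\sigma)\|r\|^2\big]\ge\eta\kappa\mu^{-1}\|r\|^2 .$$

Finally, (7) follows on rewriting (4) as

$$h(y)=\langle F(z),y-z\rangle+\eta\mu\langle F(x),y-x\rangle+\eta\langle r-\mu F(x),y-x+r\rangle.\qquad\square$$

By (6), $x_{i+1}\ne x_i$. By (5), $\|r_i\|\le\mu\|F(x_i)\|$ and $\kappa\|r_i\|\le\|F(z_i)\|$. The next lemma will show that rule (3) passes a blow-up at $x_i$ on to $z_i$, however far apart these points are.

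**Lemma 2.2.** *If $r_i\neq0$, then for every $y\in C$,*

$$\kappa\langle F(x_i),x_i-y\rangle\le\|F(z_i)\|\max\{\|r_i\|,\|x_i-y\|\}. \tag{8}$$

*If moreover $C=\mathbb R^n$, then $\kappa\|F(x_i)\|\le\|F(z_i)\|$.*

**Proof.** Let $t=\|r_i\|/\max\{\|r_i\|,\|x_i-y\|\}$ and $v=x_i+t(y-x_i)$. Then $v\in C$ and $\|v-x_i\|\le\|r_i\|$. The point $x_i-r_i$ minimizes $\mu\langle F(x_i),\cdot\rangle+\frac12\|\cdot-x_i\|^2$ over $C$. Comparing it with $v$ gives

$$t\langle F(x_i),x_i-y\rangle\le\langle F(x_i),r_i\rangle,$$

and (8) follows from (5). If $C=\mathbb R^n$, insert $r_i=\mu F(x_i)$ in (5). □

**Lemma 2.3.** *Let $r_i\ne0$, $y\in C$ and $\delta\ge0$. If $h_i(y)\le-\delta\|g_i\|$, then*

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2-s_i^2-2\delta s_i. \tag{9}$$

**Proof.** By (6), $z_i$ is a Slater point for the projection in Step 3, and $x_i\notin C_i$. So there is a multiplier $\lambda>0$ with $w_i=\Pi_C(x_i-\lambda g_i)$ and $h_i(w_i)=0$. Nonexpansiveness gives $\|x_i-w_i\|\le\lambda\|g_i\|$. Hence

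$$\langle x_i-w_i,w_i-y\rangle\ge\lambda\langle g_i,w_i-y\rangle=-\lambda h_i(y)\ge\delta\|x_i-w_i\|.$$

As $x_{i+1}$ lies on the segment $[x_i,w_i]$, it follows that $\langle x_i-x_{i+1},x_{i+1}-y\rangle\ge\delta s_i$. Expanding $\|x_i-y\|^2$ gives (9). □

A sequence whose distance to each point of a set is eventually nonincreasing is called Fejér\* monotone with respect to that set [5]. The next proof uses the known argument for the limiting directions of such sequences [3,4].

**Lemma 2.4.** *Let $\{x_i\}$ be any sequence in $D$. If $\|x_i-y\|$ is eventually nonincreasing for each $y\in\operatorname{int}D$, then $\{x_i\}$ is eventually constant.*

**Proof.** The distances $\|x_i-y\|$ converge, so $\langle x_i,y-y'\rangle$ converges for all $y,y'\in\operatorname{int}D$. Thus $\{x_i\}$ converges, and we place the origin at its limit. If the sequence is not eventually zero, then $x_i/\|x_i\|$ tends to a unit vector $u$ along a subsequence.

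For $y\in\operatorname{int}D$ and large $i$ we have $\|y\|\le\|x_i-y\|$, that is, $2\langle x_i,y\rangle\le\|x_i\|^2$. Hence $\langle u,y\rangle\le0$. By density this holds for all $y\in D$, and in particular for $y=x_i$. Dividing by $\|x_i\|$ and passing to the limit gives $\|u\|^2\le0$, a contradiction. □

The last lemma is classical.

**Lemma 2.5.** *Suppose that $\langle v_j,v_k\rangle\le0$ for $j\ne k$, and that $\langle u,v_j\rangle>0$ for some $u$ and all $j$. Then the vectors $v_j$ are linearly independent.*

**Proof.** Write a linear relation as $v:=\sum_{j\in P}a_jv_j=\sum_{k\in Q}a_kv_k$, with $P,Q$ disjoint and all coefficients positive. Then $\|v\|^2=\sum_{j\in P,\,k\in Q}a_ja_k\langle v_j,v_k\rangle\le0$. So $\langle u,v\rangle=0$, which forces $P=Q=\emptyset$. □

## 3. Convergence and distance to the singular boundary

**Theorem 3.1.** *Let $F$ be continuous on $D$, let $S\neq\emptyset$, and let (2), (B1) and (B2) hold. From any $x_0\in D$, Algorithm 2.1 stops at a solution of (1) or converges to one. Only finitely many trial points fall outside $D$.*

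**Proof.** Suppose that the algorithm does not stop, and let $x^*\in S$. By (2) and (7), $h_i(x^*)\le0$. Lemma 2.3 shows that $\|x_i-x^*\|$ is nonincreasing and that $s_i\to0$.

Put $\ell_i=\|x_i-z_i\|=\eta_i\|r_i\|$. By (6),

$$\kappa\ell_i^2\le h_i(x_i)-h_i(x^*)\le(\|F(z_i)\|+\ell_i)\|x_0-x^*\|.$$

Therefore $\|z_i\|=O(1+\|F(z_i)\|^{1/2})$.

Let $y\in\operatorname{int}D$. Apply (B2) at the points $y\pm\varepsilon e_j$, where $e_1,\dots,e_n$ is the standard basis and $\varepsilon$ is small. This gives $\delta,K>0$, depending on $y$, such that

$$\langle F(x),x-y\rangle\ge\delta\|F(x)\|-K(1+\|x\|)\quad\text{for all }x\in D. \tag{10}$$

We claim that $\liminf\|F(z_i)\|<\infty$. Otherwise (7), (10) and the bound on $\|z_i\|$ give

$$-h_i(y)\ge\delta\|F(z_i)\|-K(2+\|z_i\|+\|x_i\|)\to\infty .$$

By Lemma 2.3, $\|x_i-y\|$ is then eventually nonincreasing, for every $y\in\operatorname{int}D$. Since $x_{i+1}\ne x_i$, this contradicts Lemma 2.4.

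Choose an infinite index set $I$ on which $F(z_i)$ is bounded. Then $r_i$ and $g_i$ are bounded on $I$. By (8) and (10), so is $F(x_i)$. After shrinking $I$ we have $x_i\to\bar x$ along $I$, and (B1) forces $\bar x\in D$. All limits in the next two paragraphs are taken along $I$.

If $\tau_i<1$, the last point rejected in Step 4 belongs to $C\setminus D$ and is at distance $s_i/(\beta\gamma)$ from $x_i$. Since $D$ is a neighbourhood of $\bar x$ in $C$, we get $\tau_i=1$ for large $i\in I$. For these indices,

$$\kappa\eta_i\|r_i\|^2\le h_i(x_i)\le\|g_i\|\,\|x_i-w_i\|=\|g_i\|s_i/\beta\to0.$$

Suppose that $r_\mu(\bar x)\ne0$. Then $\eta_i\to0$, and the rejected points $x_i-\gamma^{-1}\eta_ir_i\in C$ tend to $\bar x$. They eventually lie in $D$, so they violate (3). In the limit, $0\ge\sigma\|r_\mu(\bar x)\|^2$, which is false. Hence $\bar x\in S$.

Now $\|x_i-\bar x\|$ is nonincreasing, so the whole sequence converges to $\bar x$, and $r_i\to0$. Since $\|w_i-x_i\|\le\|z_i-x_i\|\le\|r_i\|$, all trial points tend to $\bar x$ and eventually lie in $D$. □

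We turn to a quantitative statement. For the rest of this section let $D=C\cap U$, where $U$ is bounded, open and convex, and let $C$ be compact or equal to $\mathbb R^n$. Let $R$ bound the diameter of $U$, and also that of $C$ when $C$ is compact. The function

$$d(x):=\operatorname{dist}(x,\mathbb R^n\setminus U)$$

is concave on $U$. Fix $a\in D$ and put $\rho=d(a)$, so that $\rho\le R$.

We strengthen (B2) to semiboundedness (cf. [13]): for some $K>0$,

$$\langle F(x),y-x\rangle\le K\quad\text{for all }x\in D,\ y\in U. \tag{11}$$

Since $D$ is bounded, (B1) is equivalent to the existence of a function $\omega:(0,\infty)\to(0,\infty)$ such that

$$\|F(x)\|\ge1/t\quad\text{whenever }x\in D\text{ and }d(x)<\omega(t). \tag{12}$$

**Theorem 3.2.** *In this setting, assume (11), (12) and $\beta<1$. Define*

$$\theta=\frac{\kappa\rho^2}{20KR^2},\qquad \varphi(t)=(1-\beta)\min\{t,\omega(\theta t)\},$$

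*and put $t_1=\min\{d(x_0),\varphi(\rho)\}$ and $t_{k+1}=\varphi(t_k)$ for $k\ge1$. Then, throughout the run of Algorithm 2.1,*

$$d(x_i)\ge t_n\qquad\text{and}\qquad\|g_i\|\le2K/t_n .$$

*Property (2) is not needed for this conclusion.*

**Proof.** Applying (11) on the open ball of radius $d(y)$ about $y$ gives

$$\langle F(x),x-y\rangle\ge d(y)\|F(x)\|-K\quad\text{for all }x,y\in D. \tag{13}$$

We first show that a step taken near the boundary approaches every sufficiently deep point. Let $0<t\le\rho$, put $t'=\rho t/(4R)$, and suppose that $d(x_i)<\omega(\theta t)$. By Lemma 2.2, (12) and (13),

$$R\|F(z_i)\|\ge\kappa\langle F(x_i),x_i-a\rangle\ge\frac{\kappa\rho}{\theta t}-K=\frac{5KR}{t'}-K\ge\frac{4KR}{t'} .$$

Put $G=\|F(z_i)\|+\eta_i\mu\|F(x_i)\|$, so that $G\ge\|g_i\|$. If $y\in D$ and $d(y)\ge t'$, then $d(y)G\ge4K$. Thus (7) and (13) give

$$-h_i(y)\ge d(y)G-2K\ge\tfrac12d(y)\|g_i\|.$$

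By Lemma 2.3,

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2-d(y)s_i. \tag{14}$$

Now suppose that $d(x_N)<t_m$ for some $N$ and some $m\ge1$. We show that $m\le n-1$. Put $t_0=\rho$ and $y_0=a$. For $1\le k\le m$, let $i_k$ be the last index before $N$ with $d(x_{i_k})\ge t_k$; it exists because $d(x_0)\ge t_k$. Put $y_k=x_{i_k}$. For $0\le k\le m$ put $v_k=y_k-x_N$, a nonzero vector.

Fix $k$ with $1\le k\le m$. Step 4 and the concavity of $d$ give $d(x_{i+1})\ge(1-\beta)d(x_i)$. Consequently

$$d(x_i)<\frac{t_k}{1-\beta}\le\omega(\theta t_{k-1})\quad\text{for }i_k\le i<N.$$

Sum (14) over these indices and use $\sum s_i\ge\|v_k\|$. For every $y\in D$ with $d(y)\ge\rho t_{k-1}/(4R)$ we obtain

$$\|x_N-y\|^2\le\|y_k-y\|^2-d(y)\|v_k\|. \tag{15}$$

We use (15) twice. First take $y=y_k+\frac{t_{k-1}}{4R}(a-y_k)$. This point is deep enough by concavity, and $\|y-y_k\|\le t_{k-1}/4$. Hence

$$\|v_k\|\le t_{k-1}/2. \tag{16}$$

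Next take $y=y_j$ with $j<k$, for which $d(y_j)\ge t_j\ge t_{k-1}$. Then $\|v_j\|^2\le\|v_k-v_j\|^2-t_j\|v_k\|$, and (16) yields

$$\langle v_j,v_k\rangle\le-\tfrac14t_j\|v_k\|<0\qquad(0\le j<k\le m). \tag{17}$$

On the convex hull of $y_0,\dots,y_m$ we have $d\ge t_m>d(x_N)$. Separating $x_N$ from this hull gives $u$ with $\langle u,v_k\rangle>0$ for all $k$. By Lemma 2.5, $m+1\le n$. This proves that $d(x_i)\ge t_n$ for all $i$.

Finally, apply (13) with $y=x_i$, first at $x=x_i$ and then at $x=z_i$. Since $\langle F(z_i),z_i-x_i\rangle<0$ by (5), both $\|F(x_i)\|$ and $\|F(z_i)\|$ are at most $K/d(x_i)$. Hence $\|g_i\|\le2K/t_n$. □

The constant $M$ of [9] can therefore be taken to be $2K/t_n$. The bound becomes explicit for power-type blow-up, that is, when for some $q\ge1$ and $b>0$,

$$\|F(x)\|\ge b\,d(x)^{-1/q}\quad\text{whenever }x\in D\text{ and }d(x)\le b. \tag{18}$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, with (18) in place of (12),*

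$$d(x_i)\ge c\,d(x_0)^{q^{n-1}}\quad\text{for all }i.$$

*Here $c>0$ depends only on $n,q,b,K,R,\rho,\kappa$ and $\beta$. If $q=1$, it can be chosen independently of $n$.*

**Proof.** Take $\omega(t)=\min\{b,(bt)^q\}$. Then $\varphi(t)\ge\vartheta t^q$ on $(0,\rho]$, where

$$\vartheta=(1-\beta)\min\{\rho^{1-q},\,b\rho^{-q},\,(b\theta)^q\}.$$

Also $t_1\ge\vartheta\rho^qd(x_0)/R$. The first assertion follows by iterating $t_{k+1}\ge\vartheta t_k^q$.

Let $q=1$, and suppose that $d(x_N)<t_m$ with $m\ge2$. By (16), $t_j\ge2\vartheta\|v_j\|$ for $2\le j\le m$. By (17), the $m-1$ unit vectors $v_j/\|v_j\|$, $2\le j\le m$, have pairwise inner products at most $-\vartheta/2$. The squared norm of their sum is nonnegative, so $m\le2+2/\vartheta$. Taking $m=\lfloor2/\vartheta\rfloor+3$, we conclude that $d(x_i)\ge t_m\ge\vartheta^{m-1}t_1$ for all $i$. □

The exponent $q^{n-1}$ cannot be lowered. In the following example, each push away from one facet of a simplex drives the iterates much closer to the remaining facets.

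**Theorem 3.3.** *Let $n\ge2$ and $q>1$, and fix any admissible parameters in Algorithm 2.1. Take $C=\mathbb R^n$, and let $D=U$ be an open regular simplex of inradius $1$. There is a $C^\infty$ mapping $F$ on $U$, with $S$ a singleton, that satisfies (2), (11) and (18) and has the following property. For a sequence of starting points with $d(x_0)\to0$, the iterates satisfy*

$$\inf_i d(x_i)\le2\,d(x_0)^{q^{n-1}} .$$

**Proof.** Centre $U$ at the origin. Its inward unit normals $u_0,\dots,u_n$ satisfy $\sum_j u_j=0$ and $\langle u_j,u_k\rangle=-1/n$ for $j\neq k$. Put $\xi_j(x)=1+\langle u_j,x\rangle$. On $U$ we have $\|x\|\le n$ and $d=\min_j\xi_j\le1$, with $d=1$ only at the origin.

*Admissible values.* Call a vector $v$ admissible at $x\in U$ if

$$\sup_{y\in U}\langle v,y-x\rangle\le n+1,\qquad \langle v,x\rangle\ge\tfrac1{16}(1-d(x))^2d(x)^{-1/q}.$$

Call it strictly admissible if both inequalities are strict. A continuous $F$ with admissible values satisfies (11) with $K=n+1$ and (18) with $b=1/(64n)$. It also has $\langle F(x),x\rangle>0$ for $x\ne0$. Hence $F(0)=0$, $S=\{0\}$, and (2) holds.

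The mapping $F_0=-\sum_ju_j/\xi_j$ has admissible values, because

$$\langle F_0(x),y-x\rangle=\sum_j\Big(1-\frac{\xi_j(y)}{\xi_j(x)}\Big),\qquad \langle F_0(x),x\rangle=\sum_j\frac{(1-\xi_j(x))^2}{\xi_j(x)} .$$

The admissible vectors at a point form a convex set, and a strictly admissible vector remains admissible at nearby points. Suppose that strictly admissible values are prescribed on a sequence of distinct points along which $d\to0$. Blending them with $F_0$ by bump functions on small disjoint balls gives a $C^\infty$ mapping with admissible values that takes the prescribed ones. It therefore suffices to prescribe $F$ at the points the algorithm examines.

*The stages.* Choose $\varepsilon>0$ with $4(n+1)\varepsilon\le1$ and $2\varepsilon^{q-1}<1$. Put $\varepsilon_k=\varepsilon^{q^k}$, so that $2\varepsilon_k<\varepsilon_{k-1}$. Start at $x_0=(1-\varepsilon)nu_0$, where $\xi_1=\dots=\xi_n=d=\varepsilon$.

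For $1\le k\le n-1$, stage $k$ begins at an iterate $p$ at which $F$ is not yet prescribed and

$$\xi_k(p)=\dots=\xi_n(p)=d(p)\in[\varepsilon_{k-1},2\varepsilon_{k-1}].$$

It takes place on $L=\{p+su_k:s\ge0\}\cap U$. Along $L$, the function $\xi_k$ increases by $s$ and every other $\xi_j$ decreases by $s/n$. So on $L$,

$$d=\xi_{k+1}=\dots=\xi_n,\qquad \xi_k\le2(n+1)\varepsilon_{k-1}\le\tfrac12 .$$

We use two kinds of values at $x\in L$.

(i) If $d(x)\ge\varepsilon_k$, take $v=-\alpha u_k$ with $1/8\le\alpha\varepsilon_{k-1}\le1/4$. This is strictly admissible, since $\sup_y\langle v,y-x\rangle=\alpha\xi_k(x)\le(n+1)/2$ and

$$\langle v,x\rangle=\alpha(1-\xi_k(x))\ge\frac1{16\varepsilon_{k-1}}\ge\frac{d(x)^{-1/q}}{16}.$$

(ii) If $d(x)<\varepsilon_k$, take $v=-u_n/d(x)$. This is strictly admissible, since $\sup_y\langle v,y-x\rangle=1$ and $\langle v,x\rangle=(1-d(x))/d(x)$.

*One iteration.* At an iterate $x_i\in L$ with $d(x_i)>2\varepsilon_k$, prescribe $F(x_i)=-\alpha u_k$ as in (i). The trial points of Step 2 are $x_i+\gamma^l\mu\alpha u_k$, $l=0,1,\dots$. Those outside $U$ are rejected. To those in $U$ with $d<\varepsilon_k$ assign the value (ii). Its inner product with $r_i=-\mu\alpha u_k$ is negative, so by (5) these points are rejected too. To the first trial point with $d\ge\varepsilon_k$ assign $-\alpha u_k$. It satisfies (3) and becomes $z_i$.

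Now $g_i=(1+\eta_i\mu)F(x_i)$ and $h_i(x_i)=\eta_i\mu\alpha^2$. Hence $w_i=x_i+(z_i-x_i)/(1+\eta_i\mu)\in L$, so $\tau_i=1$ and

$$x_{i+1}=x_i+\frac{\beta}{1+\eta_i\mu}(z_i-x_i).$$

This point lies strictly between $x_i$ and $z_i$. It therefore has $d\ge\varepsilon_k$ and differs from the points just assigned.

The trial points of Step 2 and $x_{i+1}$ have the form $x_i+\alpha\zeta u_k$, with $\zeta$ in a countable set of positive numbers independent of $\alpha$. We can thus choose $\alpha$ so that they all avoid the finitely many points used earlier. The prescriptions are then consistent.

*Conclusion.* If $\eta_i=1$, then $\|z_i-x_i\|=\mu\alpha\ge\mu/(8\varepsilon_{k-1})$. Otherwise the preceding trial point had $\xi_n<\varepsilon_k$, so $\|z_i-x_i\|\ge\gamma n\varepsilon_k$. The steps of stage $k$ are thus bounded below, and after finitely many of them $d\in[\varepsilon_k,2\varepsilon_k]$. This is the starting condition for stage $k+1$. Stage $n-1$ ends with $d\le2\varepsilon^{q^{n-1}}$.

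The construction uses finitely many points, all with $0<d\le\varepsilon$. Repeat it for a sequence of values of $\varepsilon$, each less than half the smallest value of $d$ used before. Blending all the prescribed values with $F_0$ gives one mapping $F$ that serves for all these starting points. □

The mapping in Theorem 3.3 is not claimed to be monotone. We leave open whether monotonicity permits a smaller exponent.

## 4. Test problems and counterexamples

**Example 1.** Let $T$ be maximal monotone on $\mathbb R^n$ and single-valued on its domain $U$. We use the following facts from [14, Chapter 12]. A maximal monotone operator has a closed graph. The interior of its domain is convex, and the operator is locally bounded there. Its value is an unbounded set at any other point of its domain.

It follows that $U$ is open and convex, $T$ is continuous, and $\|T(x)\|\to\infty$ at the boundary of $U$. Let $C$ be any closed convex set meeting $U$, and let $y\in D=C\cap U$. Inequality (10), applied to $T$ on $U$, shows that $\langle T(x),x-y\rangle\to\infty$ at that boundary. So the component of $T$ parallel to the affine hull of $C$ satisfies (B1). Theorem 3.1 applies whenever (1) has a solution.

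**Example 2.** The Nash–Cournot problems tested in [8,9] have $C=\mathbb R^n_+$, $D=C\setminus\{0\}$ and

$$F_j(v)=m_j(v_j)-P(Q)-v_jP'(Q),\qquad Q=\sum_kv_k,\quad P(Q)=AQ^{-1/\nu}.$$

Here $A>0$, $\nu>1$, and the marginal costs $m_j$ are continuous and nondecreasing. Since $F_j(v)\le m_j(v_j)-(1-1/\nu)P(Q)$, condition (B1) holds.

For a direction $u$, put $\bar u=\sum_ju_j$. The Jacobian of the price terms has quadratic form

$$|P'(Q)|\Big[\bar u^2+\|u\|^2-(1+\nu^{-1})\,\bar u\,\langle v/Q,u\rangle\Big]\ge|P'(Q)|\big(|\bar u|-\|u\|\big)^2 .$$

Hence $F$ is monotone. When an equilibrium exists, Algorithm 2.1 converges to one from every nonzero starting point in $C$.

**Example 3.** Mathiesen's problem [12], in the form used in [16], has

$$C=\{p\in\mathbb R^3_+:p_1+p_2+p_3=1,\ p_1\le p_2+p_3\},$$

$$F(p)=\Big(-\frac{0.9W}{p_1},\ 5-\frac{0.1W}{p_2},\ 3\Big),\qquad W=5p_2+3p_3 .$$

In the plane $p_1+p_2+p_3=1$, take $U=\{p_1>0,\ p_2>0,\ p_3>-1\}$. Since $\langle F(p),p\rangle=0$,

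$$\langle F(p),p-y\rangle=W\Big(\frac{0.9y_1}{p_1}+\frac{0.1y_2}{p_2}\Big)-5y_2-3y_3 .$$

On $C$ we have $W\ge3/2$, and on $U$ we have $5y_2+3y_3\le7$. Thus (11) holds with $K=7$, and fixing any $y\in D$ gives (18) with $q=1$.

Let $p^*=(1/2,1/12,5/12)$. Then $F(p^*)=(-3,3,3)$, so $p^*\in S$. On $C$ we also have $W\ge3p_1+2p_2$. By the Cauchy–Schwarz inequality,

$$\langle F(p),p-p^*\rangle\ge(3p_1+2p_2)\Big(\frac{9}{20p_1}+\frac1{120p_2}\Big)-\frac53\ge0,$$

with equality throughout only at $p^*$. Therefore $S=\{p^*\}$ and (2) holds. Algorithm 2.1 converges from every point of $D$. For $\beta<1$, the quantity $\min\{p_1,p_2\}$ never falls below a fixed multiple of its initial value.

**Example 4.** Neither (B1) nor (B2) can be omitted from Theorem 3.1. Let $C=\mathbb R^2$, $D=\{(s,t):t>-1\}$ and

$$F(s,t)=\chi(t)\,(s-t,\ s+t),\qquad\chi>0 .$$

Since $\langle F(x),x\rangle=\chi\|x\|^2$, we have $S=\{0\}$ and (2) holds. For $\chi\equiv1$ the mapping is strongly monotone and satisfies (B2). For $\chi(t)=1/(1+t)$ it satisfies (B1).

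Consider the triangle and the convex cone

$$\Delta=\{(s,t)\in D:\ 2+4(t+1)\le s\le3\},\qquad \Gamma=\{v:0\le v_1\le4v_2\}.$$

On $\Delta$ we have $0<s-t<4$ and $s+t>1$, so $F(\Delta)\subset\Gamma$. Also $(\Delta-\Gamma)\cap D\subset\Delta$. If $x_i\in\Delta$, it follows in turn that $z_i\in\Delta$, $g_i\in\Gamma$ and $x_{i+1}\in\Delta$. For either choice of $\chi$, the iterates starting from $(3,-3/4)$ therefore stay at distance more than $2$ from the solution.
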